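# Beyond Robust Aggregation: Three Error Floors in Byzantine-Robust Federated Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully first-order methods for Byzantine-robust federated bilevel optimization stop at a residual error, in which a Byzantine term and a Lagrangian bias pull the multiplier in opposite directions. We determine how much of the resulting excess upper-level loss is unavoidable. Let $\tau=\sqrt\delta\,\zeta_g$, where $\delta$ is the Byzantine fraction and $\zeta_g$ the lower-level heterogeneity. For a convex hyperobjective there are three different answers. Methods that see the clients through a robust aggregator reach $\Theta(\tau^{1/2})$, whatever the aggregator, multiplier or momentum. Methods with unlimited queries reach $\Theta(\tau)$. With polynomially many queries, the optimal floor is $\widetilde\Theta(\tau^{2/3})$. We attain it with a dimension-free, fully first-order method that learns to smooth the Lagrangian along the directions in which clients persistently disagree. We prove that any better exponent costs $\exp(\tau^{-\Omega(1)})$ queries. For a $\mu$-strongly convex hyperobjective, the method improves the floor from $\tau/\mu$ to the optimal $\tau/\sqrt\mu$. Under the Polyak–Łojasiewicz (PL) condition alone, no such improvement is possible.

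## 1 Introduction

Federated bilevel optimization (FBO) tunes an upper variable $x$, such as a hyperparameter or a representation, for a model $y$ that many clients train together. If some clients are Byzantine, the target is defined by the unknown honest set $\mathcal H$:

$$\min_x\ \Phi(x):=f(x,y^\star(x)),\qquad y^\star(x):=\arg\min_y g(x,y),\qquad (f,g):=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}(f_i,g_i).\tag{1}$$

Anonymous (2027) introduced FOBFBL, which robustly aggregates the gradients of a Lagrangian with multiplier $\lambda$. With momentum and an optimal aggregator, the lower-level part of its residual has the form

$$\lambda^2\tau^2+\lambda^{-2},\qquad \tau:=\sqrt\delta\,\zeta_g .\tag{2}$$

No multiplier brings (2) below order $\tau$, which corresponds to a hypergradient error of $\sqrt\tau$. Yet the server can locate $y^\star(x)$ to accuracy $\tau$, so the lower level contributes only $O(\tau)$ uncertainty to the value $\Phi(x)$. This raises the question of whether the larger loss is caused by the method, by missing information, or by the cost of extracting that information.

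We answer this question up to logarithmic factors. Table 1 summarizes the results, and the contributions are as follows.

- We give a fully first-order method, ASL, whose excess loss is polynomially smaller than that of every aggregation-based method (Theorems 1 and 3). It assumes no higher-order smoothness and no Hessian similarity.
- We prove a matching lower bound for all randomized algorithms with polynomially many queries (Theorem 2). It allows exact higher-order oracles, local computation and arbitrary messages.
- We show that the floor with unlimited queries is strictly smaller again (Theorem 4). Part of the Byzantine error is therefore a query-complexity barrier.

**Table 1:** Optimal excess loss $\Phi(\hat x)-\min\Phi$ caused by lower-level heterogeneity, for small $\tau$, sufficiently many clients, and $\sqrt\tau\le\mu\le1$.

| Hyperobjective | Aggregation-based | Polynomially many queries | Unlimited queries |
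|---|---|---|---|
| Convex | $\Theta(\tau^{1/2})$ | $\widetilde\Theta(\tau^{2/3})$ | $\Theta(\tau)$ |
| $\mu$-strongly convex | $\Theta(\tau/\mu)$ | $\widetilde\Theta(\tau/\sqrt\mu)$ | $\Theta(\tau)$ |
| $\mu$-PL | $\Theta(\tau/\mu)$ | $\widetilde\Theta(\tau/\mu)$ | $\Theta(\tau)$ |

### 1.1 Related Work

**Fully first-order and Byzantine-robust bilevel optimization.** The Lagrangian approach follows Kwon et al. (2023). Finite differences along an auxiliary vector appear in Yang et al. (2023). Gu et al. (2026) and Pan & Yang (2026) establish the optimal accuracy exponent for unbiased stochastic oracles, where there is no floor. Our hard instances use a cutoff in the lower variable similar to that of Gu et al.

Robust FBO methods include those of Abbas et al. (2024), Maralappanavar & Bharath (2025), Li et al. (2026) and, closest to this work, Anonymous (2027). Li et al. prove the stationarity lower bound $\Omega(\delta(\zeta_f^2+\zeta_g^2))$, whose lower-level part is $\tau^2$.

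**Robust aggregation and estimation.** Allouah et al. (2023) introduced the robustness criterion used here, and Gaucher et al. (2026) treat robust aggregation as an inexact gradient oracle. Tracking clients across rounds goes back at least to Alistarh et al. (2018); see also Kane et al. (2023). We borrow the control of a mean through the operator norm of a covariance (Diakonikolas et al., 2016) and regret minimization over density matrices (Dong et al., 2019). Those works select or reweight given samples. Our density matrix decides where the clients are queried, and so creates a small covariance where none is assumed.

**Approximately convex optimization.** Optimization from adversarially perturbed values suffers dimension-dependent losses (Belloni et al., 2015; Risteski & Li, 2016; Jin et al., 2018). From this literature we take Gaussian smoothing of a bounded perturbation and the device of hiding a minimizer in a narrow cone. Its lower bounds do not transfer directly, because our server sees every client's report.

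## 2 Preliminaries

**Problem formulation.** There are $n$ clients, and $n_h:=|\mathcal H|\ge(1-\delta)n$. Here $\delta n$ is a positive integer and $\delta\le\delta_0$ for a fixed $\delta_0<1/2$. The Byzantine set is fixed. Its members may collude and may see all past and current honest messages. For quantities indexed by clients, $\bar v$ is the honest mean and $\operatorname{rms}(a_i):=(n_h^{-1}\sum_{i\in\mathcal H}a_i^2)^{1/2}$.

**Robust aggregation.**

**Definition 1** (Allouah et al., 2023)**.** A rule $\mathcal A$ is $(\delta,\kappa)$-robust if $\|\mathcal A(v_1,\dots,v_n)-\bar v\|\le\sqrt\kappa\operatorname{rms}\|v_i-\bar v\|$ for all inputs and every $\mathcal H$ of size at least $(1-\delta)n$.

Allouah et al. show that the coordinatewise trimmed mean has $\kappa=O(\delta)$ in every dimension. Their statement is for sets of size exactly $(1-\delta)n$, and it extends to larger sets by averaging over subsets. Our algorithms use this rule.

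**Algorithm classes.** A *$K$-query algorithm* is any randomized protocol that accesses the objectives only through oracle calls and prescribes at most $K$ calls in total.

**Definition 2.** An algorithm is *aggregation-based* if all clients run the same program on the server's broadcasts and a shared random seed, and the server sees their messages only through $(\delta,\kappa)$-robust rules, with any finite $\kappa$.

This class contains FOBFBL and its momentum variant with any parameter schedules. It also allows local steps and Hessian-vector products.

## 3 Methodology

### 3.1 First-Order Reformulation

Fix $x$ and write
$$p^\star=(x,y^\star(x)),\qquad H=\nabla^2_{yy}g(p^\star),\qquad J=\nabla y^\star(x)=-H^{-1}\nabla^2_{yx}g(p^\star).$$
For $D=(D^x,D^y)$ let $\Pi D=D^x+J^\top D^y$, so that $\nabla\Phi(x)=\Pi\nabla f(p^\star)$.

Aggregated gradients give estimates $\hat y$ of $y^\star(x)$ and $\hat q$ of $H^{-1}\nabla_yf(p^\star)$. They also give approximate products with $J$ and $\Pi$ (Lemma 1). We write $\widehat\Pi(D)$ for the computed product; it need not be linear in $D$.

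We tie the two lower variables of the Lagrangian together at a fixed offset:
$$\mathcal L_i(x,y):=f_i(x,y)+\lambda\big[g_i(x,y-\hat q/\lambda)-g_i(x,y)\big].\tag{3}$$
Across clients, the gradients of the second term differ by $O(\lambda\zeta_g)$, which is the source of $\lambda^2\tau^2$ in (2). Its values, however, differ by only $O(\zeta_g)$, for every $\lambda$. Averaging over a distance $s$ in one direction therefore reduces the gradient disagreement in that direction to $O(\zeta_g/s)$.

To use this, take a matrix $W=\sum_rw_ru_ru_r^\top$ in $\mathcal W:=\{W\succeq0:\operatorname{tr}W\le1\}$, with $w_r>0$ and orthonormal $u_r$. The server computes approximations $\hat Ju_r$ of $Ju_r$ and extends $\hat J$ linearly to the range of $W$. A *probe* asks client $i$ for
$$D_i=\mathbb E\,\nabla\mathcal L_i(p(z)),\qquad p(z)=(x+z,\ \hat y+\hat Jz),\qquad z\sim\mathcal N(0,s^2W).\tag{4}$$
Since $p$ is affine, honest reports are averaged derivatives of a fixed function of $z$. This remains true even though the adversary influences $\hat y$, $\hat q$ and $\hat J$.

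### 3.2 The Proposed Algorithm

An isotropic $W$ would lose a factor $\sqrt{d_x}$, where $d_x$ is the dimension of $x$. The adaptively smoothed Lagrangian method (ASL) instead moves $W$ toward the directions in which disagreement accumulates.

**Algorithm 1: ASL hypergradient estimate at $x$**

*Require:* $s\in[\tau^{1/2},\tau^{1/3}]$. Set $\lambda=s/\tau$, $N=\lceil s^4/\tau^2\rceil$ and $\rho=C_0(\zeta_f+\zeta_g/s)$, with $C_0$ a large constant.

Compute $\hat y$ and $\hat q$. Set $W_1=0$, $S_{i,0}=0$ and $A_{i,0}=0$. For $j=1,\dots,N$:

1. **Probe.** Collect the reports $D_i$ in (4) with $W=W_j$. Let $\mathcal I$ contain the $(1-\delta)n$ clients with the smallest $\|D_i^y\|$.
2. **Project.** For every $i$, set
$$v_{ij}=\widehat\Pi(D_i)+\widehat\Pi\Big(\frac1{|\mathcal I|}\sum_{l\in\mathcal I}D_l\Big)-\frac1{|\mathcal I|}\sum_{l\in\mathcal I}\widehat\Pi(D_l).$$
3. **Center.** Let $Z_j=(W_j+I/N)^{1/2}$ and $\|v\|_j=\|Z_jv\|$. Set $m_j=Z_j^{-1}\mathcal A(Z_jv_{1j},\dots,Z_jv_{nj})$ and $d_{ij}=v_{ij}-m_j$. Replace $d_{ij}$ by $0$ if $\|d_{ij}\|_j^2>(1+\kappa)n\rho^2$.
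4. **Record.** Set $S_{ij}=S_{i,j-1}+d_{ij}$, $\ A_{ij}=A_{i,j-1}+\delta\|d_{ij}\|_j^2/(N\rho^2)$ and $c_{ij}=(1+A_{ij})^{-1/2}$.
5. **Update.** Set
$$X_j=\frac1n\sum_ic_{ij}^2\big(S_{ij}S_{ij}^\top-S_{i,j-1}S_{i,j-1}^\top\big),\qquad W_{j+1}=\operatorname{Proj}_{\mathcal W}(W_j+\eta_jX_j),$$
where $\eta_j=(\sum_{t\le j}\|X_t\|_F^2)^{-1/2}$. Keep $W$ unchanged while this sum is zero.

*Return* $\displaystyle\widehat G=\frac1N\sum_jm_j+\frac1{nN}\sum_ic_{iN}S_{iN}$.

Let $\ell:=\sqrt{\log(en)}$. Starting from $0$, ASL takes $T=\lceil\tau^{-2}\rceil$ projected gradient steps on the unit ball, using these estimates and stepsize $1/(\ell\sqrt T)$. It outputs the average iterate $\hat x$.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1** (Smoothness)**.** For $i\in\mathcal H$, the gradients $\nabla f_i$ and $\nabla g_i$ have Lipschitz constants $l_{f,1}$ and $l_{g,1}$, and $\|\nabla_yf_i\|\le l_{f,0}$.

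**Assumption 2** (Strong convexity)**.** Each honest $g_i$ is $\mu_g$-strongly convex in $y$.

**Assumption 3** (Noise)**.** Each oracle call returns a conditionally unbiased gradient with mean-square error at most $\sigma^2$.

**Assumption 4** (Dissimilarity)**.** At every point, $\operatorname{rms}\|\nabla f_i-\nabla f\|\le\zeta_f$ and $\operatorname{rms}\|\nabla g_i-\nabla g\|\le\zeta_g$.

**Assumption 5** (Regularity and normalization)**.** The honest average $g$ has an $l_{g,2}$-Lipschitz Hessian. The minimum $\Phi_*$ is attained at some $x^\star$ with $\|x^\star\|\le1$, and $\|y^\star(0)\|\le1$.

Apart from the normalization, these are the assumptions of Anonymous (2027, Theorem 3), with dissimilarity required only in mean square. We write $\tau_f=\sqrt\delta\,\zeta_f$ and assume $0<\tau\le1/2$ and $\tau_f\le1$. Constants $c,C>0$ depend only on $\delta_0,\mu_g,l_{f,0},l_{f,1},l_{g,1},l_{g,2}$.

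Throughout, $\mu\in[0,1]$, and $0$-strongly convex means convex. We call $\Phi$ $\mu$-PL if $\|\nabla\Phi\|^2\ge2\mu(\Phi-\Phi_*)$.

### 4.2 Convergence Results

Upper bounds are proved in Appendix B and lower bounds in Appendix C.

**Theorem 1** (Convergence of ASL)**.** *Suppose Assumptions 1–5 hold and $\Phi$ is $\mu$-strongly convex on $\{\|x\|\le2\}$. With $s^2=\min\{\tau^{2/3},\tau/\sqrt\mu\}$, ASL makes $\operatorname{poly}(n,1/\tau,\sigma)$ gradient calls, independently of the dimensions. Against every attack, with probability at least $0.9$,*
$$\Phi(\hat x)-\Phi_*\le C\log(en)\Big(\underbrace{\min\{\tau^{2/3},\ \tau/\sqrt\mu\}}_{\text{lower-level floor}}+\underbrace{\min\{\tau_f,\ \tau_f^2/\mu\}}_{\text{upper-level floor}}\Big).$$

In the remaining theorems, Assumptions 1–5 hold with $\zeta_f=0$. The lower bounds use absolute regularity constants and a scalar $y$. They hold even if a call returns the exact value and all existing derivatives at the query point.

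**Theorem 2** (Lower bound for all algorithms)**.** *Let $\Lambda=64+2\log K$, and suppose $\tau\le(\delta/\Lambda)^3$ and $n\ge6/\tau$. For every $K$-query algorithm there are an instance with $d_x\le n$ and $\mu$-strongly convex $\Phi$, and an attack, such that with probability at least $1/2$,*
$$\Phi(\hat x)-\Phi_*\ge\frac c{\sqrt\Lambda}\min\{\tau^{2/3},\ \tau/\sqrt\mu\}.$$
*For $\mu$-PL hyperobjectives the same holds with the bound $c\min\{\sqrt\tau,\tau/\mu\}/\sqrt\Lambda$.*

**Theorem 3** (The floor of robust aggregation)**.** *Let $\tau\le\delta^2$. For every $K$ and every aggregation-based $K$-query algorithm, there is an instance with $\mu$-strongly convex $\Phi$ and $d_x=O(\Lambda/\sqrt\tau+\Lambda^2)$ on which, with probability at least $1/2$,*
$$\Phi(\hat x)-\Phi_*\ge c\min\{\sqrt\tau,\ \tau/\mu\}.$$
*Conversely, aggregation-based methods with polynomially many calls attain this order for $\mu$-strongly convex $\Phi$, and $O(\tau/\mu)$ for $\mu$-PL $\Phi$, with probability at least $0.9$.*

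**Theorem 4** (Unlimited queries)**.** *Without any convexity of $\Phi$, excess loss $C\tau$ is attainable with probability at least $0.9$ using $(3/\sqrt\tau)^{O(d_x)}\operatorname{poly}(n,1/\tau,\sigma)$ calls. If $\tau\le\delta^2$, every algorithm has excess loss at least $c\tau$, with probability at least $1/2$, on some instance with $1$-strongly convex $\Phi$.*

**Remark 1** (The barrier at $2/3$)**.** Fix $\delta$ and take $n=\Theta(1/\tau)$. For $0<\theta<1/3$ and small $\tau$, Theorem 2 shows that $\exp(\tau^{-\theta})$ queries leave excess loss $\Omega(\tau^{2/3+\theta/2})$ on convex problems. This needs no complexity assumption. The attackers simply follow the protocol on fixed objectives of their own.

**Remark 2** (The multiplier tradeoff)**.** By Theorem 3, no schedule for $\lambda$ lets FOBFBL pass $\tau/\mu$ when $\mu\ge\sqrt\tau$. Under the PL condition studied by Anonymous (2027), Theorem 2 shows that this limit applies, up to logarithms, to all efficient algorithms. Under convexity it is a limit of aggregation alone. ASL uses multipliers as large as $\tau^{-2/3}$, well beyond the value $\tau^{-1/2}$ that balances (2).

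**Remark 3** (Scope)**.** The hard instances satisfy the clientwise bound $\|\nabla g_i-\nabla g\|\le\zeta_g/\sqrt\delta$. For fixed $\delta$, all exponents in Table 1 therefore also hold under the clientwise dissimilarity assumption of Anonymous (2027). ASL is not single-loop, it needs the problem parameters and the individual reports, and its polynomial cost is not optimized.

## 5 Conclusion

The Byzantine floor in bilevel learning depends on how the server uses the clients. For convex hyperobjectives, robust aggregation gives $\tau^{1/2}$, adaptive smoothing gives $\tau^{2/3}$, and exhaustive search gives $\tau$. Each is optimal in its class up to logarithmic factors. The exponent remains open when every client, and not only the honest average, has a Lipschitz Hessian. It is also open whether a single-loop method can match ASL.

## References

- M. Abbas, Y. Zhou, N. Baracaldo, H. Samulowitz, P. Ram, T. Salonidis. Byzantine-resilient bilevel federated learning. IEEE SAM, 2024.
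- D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
- Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.
- Anonymous. Fully first-order Lagrangian methods for Byzantine-robust federated bilevel learning. Submitted to ICLR, 2027.
- A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing. COLT, 2015.
- O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Mathematical Programming, 2014.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS, 2019.
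- R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness. arXiv:2602.03329, 2026.
- Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
- C. Jin, L. T. Liu, R. Ge, M. I. Jordan. On the local minima of the empirical risk. NeurIPS, 2018.
- D. Kane, I. Diakonikolas, H. Xiao, S. Liu. Online robust mean estimation. arXiv:2310.15932, 2023.
- J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. ICML, 2023.
- Y. Li, S. Song, X. Cao. Single-loop Byzantine-resilient federated bilevel optimization. ICLR, 2026.
- S. Maralappanavar, B. N. Bharath. Byzantine-robust and Hessian-free federated bilevel optimization. TMLR, 2025.
- L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
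- A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.
- Y. Yang, P. Xiao, K. Ji. Achieving $\mathcal O(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. NeurIPS, 2023.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

# Appendix

## A Technical Lemmas

We use two standard facts. First, $y^\star$ and $\nabla y^\star$ are $C$-Lipschitz, and $\Phi$ is $L$-smooth with $L\le C$ (Anonymous, 2027, Lemma 2). Second, consider projected online gradient steps with gradients $X_j$ and nonincreasing stepsizes on a convex set of diameter $\mathsf D$. Their regret after $t$ rounds is at most
$$\frac{\mathsf D^2}{2\eta_t}+\frac12\sum_{j\le t}\eta_j\|X_j\|^2\tag{5}$$
for every sequence of linear losses (Zinkevich, 2003).

**Sampling.** Every request in our algorithms asks for $\mathbb E\nabla f_i(p)$ or $\mathbb E\nabla g_i(p)$, with $p$ deterministic or Gaussian. Call a request *accurate* if the rms sampling error of the honest answers is at most $\tau^2$.

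While all earlier requests are accurate, Lemma 1 gives $\mathbb E\|p-\mathbb Ep\|^2\le C$. One sample then has variance at most $C(1+\sigma^2)$. For $K_0$ requests, use batches of size $CK_0(1+\sigma^2)\tau^{-4}$. By Markov's inequality and a union bound over the first inaccurate request, all requests are accurate with probability at least $0.9$. The rest of Appendices A and B is deterministic on this event.

**Lemma 1** (Aggregated primitives)**.** *Each of the following can be computed with $O(\log((2+\|x\|)/\tau))$ aggregated requests:*

1. *$\hat y$ with $\|\hat y-y^\star(x)\|\le C\tau$;*
2. *for any given $v$, the products $H^{-1}v$, $Jv$ and $J^\top v$ with error $C\sqrt\tau\|v\|$, and hence $\widehat\Pi(D)$ with error $C\sqrt\tau\|D^y\|$;*
3. *$\hat q$ with $\|\hat q\|\le C$ and $\|H\hat q-\nabla_yf(p^\star)\|\le C(\sqrt\tau+\tau_f)$, and $\nabla\Phi(x)$ with error $C(\sqrt\tau+\tau_f)$.*

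*Proof.* By Definition 1, aggregation gives $\nabla g$ at any point with error $C\tau$, and $\nabla f$ with error $C(\tau+\tau_f)$. A gradient step on $g(x,\cdot)$ with stepsize $1/l_{g,1}$ contracts by $1-\mu_g/l_{g,1}$. This gives item 1.

For a unit vector $w$, take the difference quotient of aggregated gradients at $(x,\hat y)$ and $(x,\hat y)+\sqrt\tau w$. It equals $\nabla^2g(p^\star)w$ up to $C\sqrt\tau$. After rescaling, Hessian products have relative error $C\sqrt\tau$.

Use these products in the contraction $q\mapsto q-(Hq-v)/l_{g,1}$, projected onto the ball of radius $\|v\|/\mu_g$. This gives $H^{-1}v$ with error $C\sqrt\tau\|v\|$. Composing with one more Hessian product gives item 2. Applying item 2 to the aggregated estimate of $\nabla f(x,\hat y)$ gives item 3. ∎

## B Convergence Analysis of ASL

### B.1 Auxiliary Lemmas

Neither of the following lemmas assumes that $\Phi$ is convex.

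**Lemma 2** (One probe)**.** *If $C_0$ is large enough, every pass $j$ of Algorithm 1 satisfies*
$$\big\|\bar v_j-\mathbb E_{z\sim\mathcal N(0,s^2W_j)}\nabla\Phi(x+z)\big\|\le C(\tau/s+\tau_f),\qquad \operatorname{rms}\|v_{ij}-\bar v_j\|_j\le\rho.$$

**Lemma 3** (Learning where to smooth)**.** *If $\operatorname{rms}\|v_{ij}-\bar v_j\|_j\le\rho$ for every $j$, then*
$$\Big\|\widehat G-\frac1N\sum_j\bar v_j\Big\|\le C\ell\sqrt\delta\,\rho .$$

Let $P$ be the uniform mixture of the laws $\mathcal N(0,s^2W_j)$. It is centered and has second moment at most $s^2$. The two lemmas give
$$\|\widehat G-\mathbb E_P\nabla\Phi(x+z)\|\le e_1+e_2,\qquad e_1=C\ell\tau/s,\quad e_2=C\ell\tau_f.\tag{6}$$

### B.2 Proof of Theorem 1

Fix $x$ in the unit ball. For every $z$,
$$\Phi_*\ge\Phi(x+z)+\langle\nabla\Phi(x+z),x^\star-x-z\rangle+\tfrac\mu2\|x^\star-x-z\|^2-C\|z\|^2.$$
For $\|z\|\le1$ this follows from strong convexity. For $\|z\|>1$ it follows from smoothness and $\|x^\star-x-z\|\le3\|z\|$. Smoothness also gives
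$$\Phi(x+z)-\langle\nabla\Phi(x+z),z\rangle\ge\Phi(x)-\tfrac L2\|z\|^2 .$$
Averaging over the centered law $P$ yields an inexact-oracle inequality of the type studied by Devolder et al. (2014):
$$\Phi(x)-\Phi_*\le\langle\mathbb E_P\nabla\Phi(x+z),x-x^\star\rangle-\tfrac\mu2\|x-x^\star\|^2+Cs^2.$$
For $0\le r\le2$ and $e\ge0$ we have $er-\mu r^2/4\le\min\{2e,e^2/\mu\}$. Hence (6) implies
$$\Phi(x)-\Phi_*\le\langle\widehat G,x-x^\star\rangle+Cs^2+\sum_{k=1,2}\min\{2e_k,e_k^2/\mu\}.\tag{7}$$

Since $\|\widehat G\|\le C\ell$, (5) bounds the average of the first term over the $T$ iterates by $C\ell\tau\le C\ell s^2$. If $\mu\le\tau^{2/3}$, then $e_1=C\ell s^2$. Otherwise $e_1^2/\mu=C\ell^2s^2$. Jensen's inequality now gives the stated bound.

The range of $W_j$ lies in the span of the earlier $d_{it}$, because projection onto $\mathcal W$ only shrinks eigenvalues toward zero. Thus $\operatorname{rank}W_j\le nN$, and the number of requests is $O(TnN^2\log(1/\tau))$. Since $N\le\lceil\tau^{-2/3}\rceil$, the number of calls is polynomial. ∎

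### B.3 Proofs of the Upper Bounds in Theorems 3 and 4

*Theorem 3.* Use the hypergradient estimate of Lemma 1. For $\mu$-strongly convex $\Phi$, (7) holds with $s=0$, $e_1=C\sqrt\tau$ and $e_2=0$. Projected steps of size $T^{-1/2}$ give the claim.

For $\mu$-PL $\Phi$, an unconstrained step of size $1/L$ satisfies
$$\Phi(x^+)-\Phi_*\le(1-\mu/L)(\Phi(x)-\Phi_*)+C\tau .$$
So $O(\mu^{-1}\log(1/\tau))$ steps suffice. If $\mu<\tau$, the starting point already suffices.

*Theorem 4.* A $\sqrt\tau$-net of the unit ball can be chosen with at most $(3/\sqrt\tau)^{d_x}$ points, and one of them has excess loss at most $L\tau/2$. At each net point, estimate $f(x,\hat y)-f(0,0)$ by a Riemann sum of $\lceil1/\tau\rceil$ aggregated gradients along the segment joining the two arguments. This gives $\Phi(x)-f(0,0)$ with error $C\tau$. Output the point with the smallest estimate. ∎

### B.4 Proofs of the Auxiliary Lemmas

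**Proof of Lemma 2.** Drop the index $j$ and put $B=\zeta_f+\lambda\zeta_g$. The parameter choices imply
$$s^2\le\tau/s\le\sqrt\tau\le s,\qquad \sqrt\delta B=\tau_f+s,\qquad \max\{\sqrt\tau,N^{-1/2}\}B\le\zeta_f+\zeta_g/s.\tag{8}$$
Sampling changes the honest $D_i$ by at most $(1+2\lambda)\tau^2\le3\tau$ in rms. This is absorbed by each of the bounds (9)–(11), so we derive them for the exact expectations.

*Step 1: the honest mean.* Define the $C$-Lipschitz field $V(p)=\nabla f(p)-\nabla^2g(p)(0,\hat q)$. Since $\nabla^2g$ is Lipschitz,
$$\|\bar D-\mathbb EV(p(z))\|\le C/\lambda=C\tau/s .$$
Let $p^\star_z=(x+z,y^\star(x+z))$. By Lemma 1,
$$\mathbb E\|(\hat J-J)z\|^2=s^2\sum_rw_r\|(\hat J-J)u_r\|^2\le C\tau s^2 .$$
Therefore $\mathbb E\|p(z)-p^\star_z\|\le C(\tau+\sqrt\tau s+s^2)\le Cs^2$, and $\|\bar D-\mathbb EV(p_z^\star)\|\le C\tau/s$.

Let $\Pi_z$ be the operator $\Pi$ at $x+z$. The formula for $J$ gives $\Pi_z\nabla^2g(p_z^\star)(0,\hat q)=0$, so $\Pi_zV(p_z^\star)=\nabla\Phi(x+z)$ exactly. Lemma 1 gives $\|V^y(p^\star_z)\|\le C(\sqrt\tau+\tau_f+\|z\|)$. Hence
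$$\|(\Pi-\Pi_z)V(p^\star_z)\|\le C\|z\|(\sqrt\tau+\tau_f+\|z\|).$$
Taking expectations and using (8),
$$\|\Pi\bar D-\mathbb E\nabla\Phi(x+z)\|\le C(\tau/s+\tau_f),\qquad \|\bar D^y\|\le C\sqrt\delta B.\tag{9}$$

*Step 2: the honest dispersion.* Assumption 4 gives
$$\operatorname{rms}\|D_i-\bar D\|\le CB.\tag{10}$$
Put $h_i(p)=\lambda[(g_i-g)(p-(0,\hat q/\lambda))-(g_i-g)(p)]$. Integrating the gradient along the segment gives $\operatorname{rms}|h_i(p)|\le\|\hat q\|\zeta_g$ at every $p$.

Write $z=s\sum_r\sqrt{w_r}\,\xi_ru_r$ with independent standard Gaussians $\xi_r$, and let $Y_i=\mathbb E\nabla h_i(p(z))$. Gaussian integration by parts and Bessel's inequality give
$$s^2\sum_rw_r\langle(u_r,\hat Ju_r),Y_i\rangle^2=\sum_r\big(\mathbb E[\xi_rh_i(p(z))]\big)^2\le\mathbb E\,h_i(p(z))^2 .$$
On the other hand, $\|W^{1/2}\Pi Y_i\|^2=\sum_rw_r\langle(u_r,Ju_r),Y_i\rangle^2$. Replacing $J$ by $\hat J$ changes the square root of this sum by at most $C\sqrt\tau\|Y_i\|$, and $\operatorname{rms}\|Y_i\|\le2B$. Also, $D_i-\bar D-Y_i$ has rms at most $\zeta_f$. By (8),
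$$\operatorname{rms}\|W^{1/2}\Pi(D_i-\bar D)\|\le C(\zeta_f+\zeta_g/s).\tag{11}$$

*Step 3: the inexact projection.* Put $E_i=\widehat\Pi(D_i)-\Pi D_i$. Then $\|E_i\|\le C\sqrt\tau\|D_i^y\|$ for every client, honest or not. By (9) and (10), $\operatorname{rms}\|D_i^y\|\le CB$. We have
$$v_i-\bar v=\Pi(D_i-\bar D)+E_i-\bar E .$$
So (8), (10) and (11) prove the dispersion bound.

For the mean, let a subscript $\mathcal I$ denote the average over $\mathcal I$. Then
$$\bar v-\Pi\bar D=(\bar E-E_{\mathcal I})+\big(\widehat\Pi(D_{\mathcal I})-\Pi D_{\mathcal I}\big).$$
The vector $\mathbf 1_{\mathcal I}/|\mathcal I|-\mathbf 1_{\mathcal H}/n_h$ has squared norm $|\mathcal I\triangle\mathcal H|/(|\mathcal I|n_h)\le8\delta/n$. The choice of $\mathcal I$ gives
$$\sum_{i\in\mathcal I\cup\mathcal H}\|D_i^y\|^2\le2\sum_{i\in\mathcal H}\|D_i^y\|^2\le CnB^2 .$$
By Cauchy–Schwarz and (9), $\|\bar E-E_{\mathcal I}\|\le C\sqrt{\tau\delta}B$ and $\|D^y_{\mathcal I}\|\le C\sqrt\delta B$. Hence
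$$\|\bar v-\Pi\bar D\|\le C\sqrt\tau(\tau_f+s)\le C(\tau_f+\tau/s).$$
Combining this with (9) completes the proof. ∎

**Proof of Lemma 3.** Definition 1 gives $\operatorname{rms}\|v_{ij}-m_j\|_j\le\sqrt{1+\kappa}\,\rho$. So no honest $d_{ij}$ is replaced by zero, and
$$\sum_{i\in\mathcal H}A_{iN}\le C\delta n,\qquad A_{iN}\le C\delta n\ \text{ for every }i.\tag{12}$$
Use $(A_{ij}-A_{i,j-1})/(1+A_{ij})\le\log(1+A_{ij})-\log(1+A_{i,j-1})$. Applying the first bound in (12) to honest clients and the second to Byzantine clients gives
$$\mathcal E:=\frac1n\sum_{i,j}c_{ij}^2\|d_{ij}\|_j^2\le\frac{N\rho^2}{\delta n}\sum_i\log(1+A_{iN})\le CN\rho^2\ell^2.\tag{13}$$

Let $M_j$, $M_j'$ and $\Delta_j$ be the matrices whose $i$th columns are $c_{ij}S_{ij}/\sqrt n$, $c_{ij}S_{i,j-1}/\sqrt n$ and $c_{ij}d_{ij}/\sqrt n$. The weights $c_{ij}$ are nonincreasing in $j$, so $M'_jM_j'^\top\preceq M_{j-1}M_{j-1}^\top$. Moreover,
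$$X_j=M_jM_j^\top-M_j'M_j'^\top=\Delta_jM_j^\top+M_j'\Delta_j^\top .$$
The first expression gives $M_tM_t^\top\preceq\sum_{j\le t}X_j$ for every $t$. Let $\mathsf m=\max_j\|M_j\|_{\rm op}$. Since $\operatorname{tr}W_j\le1$, the second expression gives
$$\langle W_j,X_j\rangle\le2\mathsf m\|W_j^{1/2}\Delta_j\|_F,\qquad \|X_j\|_F\le2\mathsf m\|\Delta_j\|_F .$$

The set $\mathcal W$ has Frobenius diameter at most $\sqrt2$. With our stepsizes, (5) is therefore at most $2(\sum_{j\le t}\|X_j\|_F^2)^{1/2}$. At an index $t$ attaining $\mathsf m$,
$$\mathsf m^2\le\max_{W\in\mathcal W}\sum_{j\le t}\langle W,X_j\rangle\le2\mathsf m\sum_j\|W_j^{1/2}\Delta_j\|_F+4\mathsf m\Big(\sum_j\|\Delta_j\|_F^2\Big)^{1/2}\le6\mathsf m\sqrt{N\mathcal E}.$$
By (13), $\mathsf m\le CN\rho\ell$.

Finally,
$$\widehat G-\frac1N\sum_j\bar v_j=\frac{M_N\alpha}{N\sqrt n},\qquad \alpha_i=\begin{cases}1,&i\notin\mathcal H,\\ 1-\frac n{n_h}\sqrt{1+A_{iN}},&i\in\mathcal H.\end{cases}$$
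For honest $i$ we have $|\alpha_i|\le2(\delta+\sqrt{A_{iN}})$. So (12) gives $\|\alpha\|^2\le C\delta n$, and the claim follows. ∎

## C Lower Bounds

### C.1 Auxiliary Lemmas

All constants in this appendix are absolute. Let $\varepsilon$ be uniform on $\{\pm1\}^k$ and put $u=\varepsilon/\sqrt k$.

A *concealed family* with parameters $a>0$, $k$ and $\Lambda\ge1$ consists of functions $\phi_1,\dots,\phi_k,\Psi$ on $\mathbb R^k$ that do not depend on $\varepsilon$, together with functions $\Phi_\varepsilon$ and open sets $U_\varepsilon$. With $T_\varepsilon=\sum_ju_j\phi_j$, we require:

- **(P1)** $|\phi_j|\le Ca$, $\|\nabla\phi_j\|\le C$, $\|\nabla^2\phi_j\|\le C\sqrt\Lambda/a$, and $\|\nabla^rT_\varepsilon\|\le Ca^{1-r}$ for $r=1,2,3$.
- **(P2)** $\Phi_\varepsilon$ is $C$-smooth and has a minimizer in the unit ball. On $U_\varepsilon$, we have $|T_\varepsilon|<a$ and $\Phi_\varepsilon=\Psi-aT_\varepsilon$.

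The family has *gap* $\Gamma$ if, in addition:

- **(P3)** $\Phi_\varepsilon-\min\Phi_\varepsilon\ge\Gamma$ on $U_\varepsilon$, and $\Pr(x\notin U_\varepsilon)\le3e^{-\Lambda/2}$ for every fixed $x$.

**Lemma 4** (Embedding)**.** *There is $c_0>0$ with the following property. Take a concealed family and a $K$-query algorithm, and suppose that either*

*(i) $k\le\delta n$, $\ a^2\sqrt k\le c_0\tau$ and $a^2k\Lambda\le c_0\delta^2$; or*

*(ii) the algorithm is aggregation-based and $a^2\le c_0\min\{\tau,\delta^2\}$.*

*Then there are instances satisfying Assumptions 1–5 with $\zeta_f=0$ and hyperobjectives $\Phi_\varepsilon$, attacks on them, and a random list of at most $K+1$ points that is independent of $\varepsilon$. Whenever the list lies in $U_\varepsilon$, the algorithm outputs its last entry.*

**Lemma 5** (Strongly convex family)**.** *Let $\Lambda\ge64$, $a\le\mu\le1/64$ and $k=\lceil4\Lambda/\mu+\Lambda^2\rceil$. There is a concealed family of $\mu$-strongly convex functions with gap $a^2/(64\mu)$.*

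**Lemma 6** (PL family)**.** *There is $c_1>0$ such that, for $a\le\mu\le c_1$ and $k=\lceil4\Lambda\rceil$, there is a concealed family of $\mu$-PL functions with gap $ca^2/\mu$.*

### C.2 Proofs of the Lower Bounds in Theorems 2–4

*Theorem 4.* Take $k=\Lambda=1$, $a^2=c_0\tau$, $\phi_1=\frac a2\sin(x/a)$, $\Psi=x^2$ and $U_\varepsilon=\mathbb R$. The functions $\Phi_\varepsilon=\Psi-aT_\varepsilon$ are $1$-strongly convex, and Lemma 4(i) makes the output independent of $\varepsilon$. Now $\Phi_{+}+\Phi_{-}\ge0$ everywhere, whereas $\Phi_\varepsilon(\varepsilon a/4)\le-a^2/20$. So the excess loss is at least $a^2/20$ with probability at least $1/2$.

For the other two theorems let $\Lambda=64+2\log K$. Then $3(K+1)e^{-\Lambda/2}\le1/2$. By Lemma 4 and (P3), the excess loss is at least $\Gamma$ with probability at least $1/2$. This holds on average over $\varepsilon$, and hence for some fixed $\varepsilon$. It remains to choose parameters, with $c$ small.

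*Theorem 2, strongly convex case.* Put $\bar\mu=\max\{\mu,\tau^{2/3}\}$. The claimed bound is $c\tau/\sqrt{\bar\mu\Lambda}$. If $\bar\mu>1/\Lambda$, it follows from Theorem 4.

Otherwise apply Lemma 5 with $\bar\mu$ and $a^2=c\tau\sqrt{\bar\mu/\Lambda}$, noting that $a\le\bar\mu$. Since $\Lambda\le\delta\tau^{-1/3}$,
$$k\le\frac{6\Lambda}{\bar\mu}\le\frac{6\delta}\tau\le\delta n,\qquad a^2\sqrt k\le\sqrt6\,c\tau,\qquad a^2k\Lambda\le6c\,\tau^{2/3}\Lambda^{3/2}\le6c\,\delta^2 .$$
So (i) holds, and the gap $a^2/(64\bar\mu)$ has the claimed order.

*Theorem 2, PL case.* Put $\bar\mu=\max\{\mu,\sqrt\tau\}$. If $\bar\mu>c_1$, use Theorem 4. Otherwise apply Lemma 6 with $\bar\mu$ and $a^2=c\tau/\sqrt\Lambda$. Then $k\le5\Lambda\le\delta n$, $a^2\sqrt k\le\sqrt5\,c\tau$ and $a^2k\Lambda\le5c\delta^2$. So (i) holds, and the gap is of order $\tau/(\bar\mu\sqrt\Lambda)$.

*Theorem 3.* Put $\bar\mu=\max\{\mu,\sqrt\tau\}$. If $\bar\mu>1/64$, use Theorem 4. Otherwise apply Lemma 5 with $\bar\mu$ and $a^2=c\tau$. Condition (ii) holds, and the gap is of order $\tau/\bar\mu$. ∎

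### C.3 Proofs of the Auxiliary Lemmas

**Proof of Lemma 4.** Choose a smooth $\omega:\mathbb R\to[-2a,2a]$ with $\omega(t)=t$ on $[-a,a]$ and $|\omega^{(r)}|\le Ca^{1-r}$ for $r\le3$. In both cases the honest averages will be
$$f=\Phi_\varepsilon(x)+a\,\omega(T_\varepsilon(x))+y,\qquad g=\tfrac12y^2+a\,\omega(y)\,\omega(T_\varepsilon(x)),$$
and every honest client has $f_i=f$.

By (P1), the $r$th derivative of $a\,\omega(y)\omega(T_\varepsilon)$ is at most $Ca^{3-r}$ for $r\le3$. So $g$ has a $C$-Lipschitz Hessian. The function $f$ is $C$-smooth and $\nabla_yf=1$. For small $c_0$ we have $2a^2\le a$ and $g$ is strongly convex in $y$. Hence $y^\star=-a\,\omega(T_\varepsilon)$, and the hyperobjective is $\Phi_\varepsilon$.

*Case (i).* Let $m=\lfloor\delta n/k\rfloor$, so that $\delta n/2\le mk\le\delta n$. Form $2k$ disjoint groups $(j,\pm)$ of $m$ clients each. The groups $(j,-\varepsilon_j)$ are Byzantine, so $n_h=n-mk$.

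Put $\beta=n_h/(m\sqrt k)\le2\sqrt k/\delta$. Let $\psi_i=\pm\beta\phi_j$ for $i$ in group $(j,\pm)$, and $\psi_i=0$ for the remaining clients. The $\psi_i$ do not depend on $\varepsilon$, but their honest average is $T_\varepsilon$. Give each honest client
$$g_i=\tfrac12y^2+a\,\omega(y)\big[\psi_i-T_\varepsilon+\omega(T_\varepsilon)\big].$$
These functions average to $g$.

By (P1), $a\,\omega(y)\psi_i$ has gradient at most $Ca^2\beta\le Cc_0\tau/\delta$ and Hessian at most $Ca\beta\sqrt\Lambda\le C\sqrt{c_0}$. The same bounds hold for the honest average $a\,\omega(y)T_\varepsilon$. For small $c_0$, each $g_i$ is therefore $2$-smooth and $\frac12$-strongly convex in $y$.

At most a $2\delta$ fraction of the honest $\psi_i$ are nonzero, and variance is at most the second moment. So
$$\operatorname{rms}\|\nabla g_i-\nabla g\|\le Cc_0\tau/\sqrt\delta\le\zeta_g,\qquad \max_{i\in\mathcal H}\|\nabla g_i-\nabla g\|\le\zeta_g/\sqrt\delta .$$

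Consider the reference run in which every client $i$ has the objectives $\Psi+y$ and $\frac12y^2+a\,\omega(y)\psi_i$. List the $x$-components of its queries, followed by its output. This list is independent of $\varepsilon$.

In the real run, the Byzantine clients follow the protocol on their reference objectives. By (P2), the honest objectives equal their reference objectives on the open set $U_\varepsilon\times\mathbb R$. With the same random seed, the two runs therefore coincide whenever the list lies in $U_\varepsilon$.

*Case (ii).* All clients are honest. Give $\delta n$ of them $g_i=\frac12y^2+\delta^{-1}a\,\omega(y)\omega(T_\varepsilon)$, and give the others $g_i=\frac12y^2$. The perturbation has gradient at most $Cc_0\tau/\delta$ and Hessian at most $Ca/\delta\le C\sqrt{c_0}$. The assumptions follow as in case (i).

In the reference run, every client has the objectives $\Psi+y$ and $\frac12y^2$. While their queries stay in $U_\varepsilon$, the $(1-\delta)n$ majority clients of the real run all send the reference message. Definition 1, applied to this majority, forces every robust rule to return exactly that message. So the server's view is the same in both runs. ∎

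**Proof of Lemma 5.** Set $b=a/\sqrt\Lambda$, $\phi_j(x)=b\sin(x_j/b)$ and $R=a/(4\mu)$. Then $R\ge16a$ and $k\ge16\Lambda R/a$.

We have $\|\nabla T_\varepsilon\|\le1$. For $r=2,3$, the tensor $\nabla^rT_\varepsilon$ is diagonal, with norm at most $k^{-1/2}b^{1-r}\le a^{1-r}$. Thus (P1) holds, and $\|a\nabla^2T_\varepsilon\|\le\sqrt{\Lambda/k}\le1/8$. Define
$$U_\varepsilon=\big\{x:\ |T_\varepsilon(x)|<a,\ \ \langle u,x\rangle<a/4+\sqrt{\Lambda/k}\,\|x\|\big\}.$$
Hoeffding's inequality gives $\Pr(x\notin U_\varepsilon)\le3e^{-\Lambda/2}$.

With $*$ denoting the convex conjugate, let
$$F=\tfrac12\|x\|^2-aT_\varepsilon,\qquad Q=\|x-Ru\|^2-aR/4,\qquad \Theta=(\max\{F^*,Q^*\})^* .$$
Both $F$ and $Q$ are strongly convex and $2$-smooth. So $\max\{F^*,Q^*\}$ is finite and $\frac12$-strongly convex. Hence $\Theta$ is convex and $2$-smooth, and $\Theta\le\min\{F,Q\}$.

We claim that $\Theta=F$ on $U_\varepsilon$. Fix $x\in U_\varepsilon$ and let $p=\nabla F(x)=x-a\nabla T_\varepsilon(x)$. It suffices to show $F^*(p)\ge Q^*(p)$, since then $\Theta(x)\ge\langle p,x\rangle-F^*(p)=F(x)$. We have
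$$F^*(p)=\tfrac12\|p\|^2-\tfrac12\|p-x\|^2+aT_\varepsilon(x)\ge\tfrac12\|p\|^2-\tfrac32a^2,\qquad Q^*(p)=R\langle u,p\rangle+\tfrac14\|p\|^2+\tfrac14aR .$$
Also $\|p\|^2\ge\frac12\|x\|^2-a^2$, and
$$\langle u,\nabla T_\varepsilon(x)\rangle=\frac1k\sum_j\cos(x_j/b)\ge1-\frac{\|x\|^2}{32aR},$$
$$R\langle u,x\rangle\le\frac{aR}4+\frac{\sqrt{aR}}4\|x\|\le\frac{aR}2+\frac{\|x\|^2}{16}.$$
Combining these bounds proves the claim:
$$F^*(p)-Q^*(p)\ge\Big(\frac18-\frac1{16}-\frac1{32}\Big)\|x\|^2+\frac{aR}4-\frac74a^2\ge0 .$$

Set $\Phi_\varepsilon=\Theta+\frac\mu2\|x\|^2$ and $\Psi=\frac{1+\mu}2\|x\|^2$. Since $0\in U_\varepsilon$, we have $\|\nabla\Phi_\varepsilon(0)\|\le a$. So the minimizer has norm at most $a/\mu\le1$, which proves (P2). Finally,
$$\Phi_\varepsilon(Ru)\le-\frac{aR}4+\frac{\mu R^2}2=-\frac{a^2}{32\mu},$$
whereas $\Phi_\varepsilon\ge-a^2\ge-a^2/(64\mu)$ on $U_\varepsilon$. This proves (P3). ∎

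**Proof of Lemma 6.** Let $r_1=e^5$. Choose a smooth nonincreasing $\varphi$ with $\varphi=1$ on $[0,1]$, $\varphi=0$ on $[r_1,\infty)$ and $r|\varphi'(r)|\le1/4$. Write
$$r=\|x\|,\qquad \gamma=\langle u,x\rangle/r,\qquad h(r)=\tfrac12\sqrt{1+r^2},\qquad \psi(\gamma)=(2\gamma-1)_+^3,$$
and define
$$\Xi(x)=h(r)-r\big[\varphi(r)\gamma+(1-\varphi(r))\psi(\gamma)\big].$$
The subtracted term is linear for $r\le1$ and homogeneous of degree one for $r\ge r_1$. Thus $\|\nabla\Xi\|\le C$ and $\|\nabla^2\Xi\|\le C/(1+r)$.

We first show that $\|\nabla\Xi\|\ge c$. For $r\le1$, the gradient is $h'(r)x/r-u$, which has norm at least $1/2$. For $r\ge1$, its radial component and the length of its tangential component are
$$h'-\varphi\gamma-(1-\varphi)\psi-r\varphi'(\gamma-\psi)\qquad\text{and}\qquad\sqrt{1-\gamma^2}\,\big(\varphi+(1-\varphi)\psi'\big).$$
Here $h'\in[0.35,0.5]$. The tangential component vanishes in only three cases:

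- If $\gamma=1$, the radial component is $h'-1\le-1/2$.
- If $\gamma=-1$, it is $h'+\varphi+r\varphi'\ge0.1$.
- If $\varphi(r)=0$ and $\gamma\le1/2$, it is $h'\ge0.35$.

Both expressions are independent of $k$ and extend continuously to the compact set $(r,\gamma)\in[1,\infty]\times[-1,1]$. They have no common zero there, so $\|\nabla\Xi\|\ge c$.

For $M\ge2r_1$, define $\chi$ by $\chi(0)=0$ and
$$\chi'(t)=\begin{cases}(2+t/M)_+,&t\le-M,\\ 1,&|t|\le M,\\ t/M,&t\ge M.\end{cases}$$
Then $\min\chi=-3M/2$, attained for $t\le-2M$. Direct integration gives $\chi-\min\chi\le\frac52M\chi'^2$.

With $\theta=1/(2r_1)$, set $\Phi_\varepsilon(x)=\theta a^2\chi(\Xi(x/a))$. Since $|\chi''|\le1$ and $\chi'(\Xi)\le C(1+r)$, this function is $C$-smooth. Since $\|\nabla\Xi\|\ge c$, it is $(c_2/M)$-PL for an absolute $c_2\le1/5$.

Take $M=c_2/\mu$ and $c_1=c_2/(2r_1)$. Because $\Xi(ru)\le(1-r)/2$, the point $5Ma\,u$ is a minimizer. Its norm is at most $a/\mu\le1$.

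Finally set
$$\phi_j=\theta x_j\varphi(\|x\|/a),\qquad \Psi=\theta a^2\chi(h(\|x\|/a)),\qquad U_\varepsilon=\{\|x\|<a\}\cup\{\langle u,x\rangle<\|x\|/2\}.$$
Condition (P1) follows by scaling, and $|T_\varepsilon|\le a/2$.

If $r<1$ or $\gamma<1/2$, then $\Xi=h-\langle u,x\rangle\varphi$. Wherever $\varphi\ne0$, both $\Xi$ and $h$ lie in $[-M,M]$, where $\chi$ is the identity. Hence $\Phi_\varepsilon=\Psi-aT_\varepsilon$ on $U_\varepsilon$, which proves (P2).

On $U_\varepsilon$ we have $\Phi_\varepsilon\ge-a^2/2$, while $\min\Phi_\varepsilon=-\frac32\theta Ma^2$ and $\theta M\ge1$. So the gap is at least $\theta Ma^2=ca^2/\mu$. Hoeffding's inequality gives $\Pr(x\notin U_\varepsilon)\le e^{-k/8}\le e^{-\Lambda/2}$, which proves (P3). ∎
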